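# DEAD TIME AND THE LIMIT OF FULLY DISCRETE OPTIMAL NULL CONTROLS FOR THE HEAT EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal controls of the heat equation, discretized by linear finite elements and the backward Euler method, when the mesh size $h$, the time step $\tau$ and the radius $\varepsilon$ of the terminal ball tend to zero together. The limit need not be the optimal null control. It solves a problem with an extra constraint: the state must vanish outside the control region during a final interval of length $D$. We compute $D$ in two settings, for smooth convex domains of dimension at most three and control regions with a compact Lipschitz interface. On arbitrary quasi-uniform meshes, $D=\lim\tau|\log\varepsilon|/|\log\tau|$ provided that $|\log\varepsilon|=O(h^{-4/5})$. For $\varepsilon=0$, if the uncontrolled region is convex, interior and uniformly meshed, $D=\varrho\lim\tau/h$, where $\varrho$ is its inradius in the norm of the mesh. When $D$ is less than the final time, the convergence is strong, also under a control bound of Slater type. If there is no control bound and the initial state is not supported in the control region, then $D=0$ is necessary and sufficient for convergence to the optimal null control.

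**Key Words.** Heat equation, optimal null control, ending point state constraint, finite element approximation, backward Euler method, spurious limit.

## 1. Introduction

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded convex domain with smooth boundary, and let $T>0$. The control acts on a nonempty open set $\omega\subset\Omega$. We assume that $G=\Omega\setminus\bar\omega$ is nonempty, and that $\omega$ and $G$ lie on the two sides of a compact Lipschitz hypersurface contained in $\Omega$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, with a subscript $\omega$ for those of $L^2(\omega)$. Controls are extended by zero outside $\omega$. Given $y_0\in L^2(\Omega)$, consider

$$\partial_ty-\Delta y=\chi_\omega u\ \text{ in }\Omega\times(0,T),\qquad y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=y_0.\tag{1.1}$$

For $\sigma\ge0$ and $M\in(0,\infty]$, the optimal null control problem is

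$$(P_0)\qquad \min J(u)=\frac12\int_0^T\big(\sigma\|y\|^2+\|u\|^2\big)dt\quad\text{subject to}\quad\|u(t)\|\le M\ \text{a.e.},\quad y(T)=0.$$

The choice $\sigma=0$, $M=\infty$ gives the null control of minimal norm. The choice $\sigma=1$, $M<\infty$ gives the problem of Wang and Yu [21, Section 7].

Let $V_h$ be the space of linear finite elements, $P_h$ the $L^2$-projection onto it, and $a(v,w)=(\nabla v,\nabla w)$. With $\tau=T/N$ and $t_i=i\tau$, the discrete equation is

$$\tau^{-1}(Y^i-Y^{i-1},v)+a(Y^i,v)=(U^i,v)_\omega\quad\forall v\in V_h,\qquad Y^0=P_hy_0,\tag{1.2}$$

where $Y^i\in V_h$ and $U^i\in L^2(\omega)$. For $\varepsilon\ge0$, the discrete problem is

$$(P^\varepsilon_{h\tau})\qquad\min\ \frac\tau2\sum_{i=1}^N\big(\sigma\|Y^i\|^2+\|U^i\|^2\big)\quad\text{subject to}\quad\|U^i\|\le M,\quad\|Y^N\|\le\varepsilon.$$

Wang and Yu, who use piecewise constant controls, bound the squared error by $C(\varepsilon)(h^2+\tau)$ plus a term that tends to zero with $\varepsilon$. This justifies letting $h,\tau\to0$ first and $\varepsilon\to0$ afterwards. It leaves open which joint limits are legitimate, and whether one may simply take $\varepsilon=0$. Our purpose is to answer these questions.

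The answer involves a family of problems. For $0\le D<T$, let

$$(P_D)\qquad\min J(u)\quad\text{subject to}\quad\|u(t)\|\le M\ \text{a.e.},\quad y(T)=0,\quad y=0\ \text{ in }G\times(T-D,T).$$

We call $D$ the *dead time* and denote the solution by $\bar u_D$. We shall use the following Slater condition, which holds for $M=\infty$ and for all large $M$.

$(S_D)$: *Some admissible control of $(P_D)$ satisfies $\|u\|_{L^\infty(0,T;L^2(\omega))}<M$.*

The main result is as follows (Theorems 5.1, 6.1 and 7.1). Take a sequence $(h,\tau,\varepsilon)\to0$ on quasi-uniform meshes, in one of two settings, and suppose that the indicated limit exists in $[0,\infty]$.

**(A)** The tolerance satisfies $\varepsilon>0$ and $|\log\varepsilon|=O(h^{-4/5})$. Put
$$D=\lim\frac{\tau|\log\varepsilon|}{|\log\tau|}.$$

**(B)** We have $\varepsilon=0$, the set $G$ is convex with $\bar G\subset\Omega$, and near $\bar G$ the mesh is the standard triangulation of $h\mathbb Z^d$. Let $\varrho$ be the inradius of $G$ defined in (7.1), and put
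$$D=\varrho\,\lim\frac\tau h.$$

*If $D<T$ and $(S_D)$ holds, the discrete optimal controls converge strongly in $L^2$ to $\bar u_D$. If $D\ge T$ and $y_0\not\equiv0$ in $G$, there is no bounded sequence of admissible controls. Finally, if $0<D<T$, $y_0\not\equiv0$ in $G$, and $M$ is infinite or large, then $J(\bar u_D)>J(\bar u_0)$.*

Thus a consistent and unconditionally stable scheme can produce bounded controls that converge strongly to a null control which is not optimal. For instance, let $G$ be a square of side $\ell$ parallel to the axes, and take $\varepsilon=0$ and $\tau=\kappa h$. The scheme then imposes a spurious state constraint during the last $\kappa\ell/2$ units of time. In setting (A), the dead time does not depend on $\Omega$, $\omega$ or the shape of the elements.

The source of the effect is that, away from $\omega$, the scheme can be read backwards as an explicit recursion. A very small final state therefore forces earlier states to be small in $G$. The difficulty is to find exactly how far back this reaches, and to prove that no other constraint survives in the limit. For this we construct adjoint states that $\omega$ cannot see, and controls of bounded cost that attain the tolerance in any time larger than $D$. In setting (B) the second construction rests on an inequality for Laurent polynomials. These facts give convergence of the admissible sets in the sense of Mosco [17].

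Null controllability of (1.1) is due to Lebeau and Robbiano [12] and to Fursikov and Imanuvilov [8]. It is preserved uniformly by one-dimensional finite differences in space [14]. It can fail for finite differences in two dimensions [23], and it fails after discretization in time alone [22]. For this reason most work concerns filtered or relaxed terminal conditions [1, 2, 3, 6, 9, 11, 22]. The ill-posedness of the minimal norm problem is discussed in [18], and strongly convergent approximations of null controls with weighted costs are given in [7].

The closest results are those of Boyer, Hubert and Le Rousseau [3] and of Lü and Wang [15]. The former obtain bounded fully discrete controls with exponentially small final states from a spectral inequality. The latter, for linear elements in convex polytopes, reach a final state of size $\exp(-c\min\{h^{-4/5},\tau^{-2/5}\})$ and show that weak limits are null controls. We take from [15] the comparison with a shifted continuous problem, and with it the exponent $4/5$. The iteration in Section 4 is that of [12], used in discrete time as in [3, 22]. The identification of the limit problem and the two formulas for $D$ are, as far as we know, new. We prove no convergence rates, and all statements concern exact arithmetic.

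Section 2 studies $(P_D)$, and Section 3 collects the finite element estimates. Section 4 constructs controls of bounded cost. Section 5 proves the convergence theorem under two hypotheses, which Sections 6 and 7 verify in settings (A) and (B).

## 2. The limit problems $(P_D)$

Let $A=-\Delta$ with domain $\mathcal H=H^2(\Omega)\cap H^1_0(\Omega)$. We recall the following result; see [20].

**Lemma 2.1.** *For each $T'>0$ there is $C>0$ such that every $y_0\in L^2(\Omega)$ can be steered to zero at time $T'$ by a control with $\|u\|_{L^\infty(0,T';L^2(\omega))}\le C\|y_0\|$.*

Taking $T'=T-D$ shows that $(S_D)$ holds for large $M$. Under $(S_D)$ the admissible set is nonempty, closed and convex, so $(P_D)$ has a unique solution.

We shall need to smooth admissible pairs. Let $u$ be admissible for $(P_D)$, with state $y$. Extended by zero for $t>T$, the pair solves the heat equation on $(0,\infty)$. Fix a nonnegative $\zeta\in C_c^\infty(1,2)$ of integral one, and put

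$$(y^\eta,u^\eta)(t)=\int\zeta(r)\,(y,u)(t+\eta r)\,dr.\tag{2.1}$$

This pair solves the heat equation and is smooth in $t\ge0$ with values in $\mathcal H\times L^2(\omega)$. Moreover,

$$y^\eta(T)=0,\qquad y^\eta(t)=0\ \text{ in }G\ \text{ for }t\ge T-D-\eta,\qquad\|u^\eta(t)\|\le\|u\|_{L^\infty(0,T;L^2(\omega))}.\tag{2.2}$$

As $\eta\to0$, we have $y^\eta(0)\to y_0$ in $L^2(\Omega)$ and $u^\eta\to u$ in $L^2(0,T;L^2(\omega))$.

**Proposition 2.1.** *Let $0<D<T$ and $y_0\not\equiv0$ in $G$. If $M=\infty$, or if $M$ is sufficiently large depending on the data and on $D$, then $J(\bar u_D)>J(\bar u_0)$.*

*Proof.* Let first $M=\infty$, and let $y$ be the optimal state of $(P_0)$. We claim that $y:(0,T)\to L^2(\Omega)$ is analytic.

Fix $T'<T$. By Lemma 2.1, the least cost of steering $w$ to zero on $[T',T]$ is a bounded quadratic form in $w$. On $[0,T']$ the optimal pair therefore solves an unconstrained linear-quadratic problem with this terminal cost. Hence there is $p\in C([0,T'];L^2(\Omega))$ with

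$$y'+Ay=\chi_\omega p,\qquad p'-Ap=\sigma y.$$

Multiply $\Psi=(y,p)$ by a cutoff in time and use the energy estimate for each equation. If an interval $I'\subset(0,T')$ contains the $\delta$-neighborhood of $I$, with $\delta\le1$, we obtain

$$\|\Psi'\|_{L^2(I;L^2)}\le C\delta^{-1}\|\Psi\|_{L^2(I';L^2)}.$$

The derivatives of $\Psi$ solve the same system. Using the estimate $n$ times with gaps $\delta/n$ gives $\|\Psi^{(n)}\|_{L^2(I;L^2)}\le(Cn/\delta)^n\|\Psi\|_{L^2(I';L^2)}$. This proves the claim.

If $y$ vanished in $G\times(T-D,T)$, it would vanish in $G\times(0,T)$, contrary to the assumption on $y_0$. So $\bar u_0$ is not admissible for $(P_D)$, and uniqueness gives the strict inequality.

Now write $j_D(M)$ for the value of $(P_D)$. Apply (2.1) to the unconstrained optimal pair of $(P_0)$, and correct the initial error $y_0-y^\eta(0)$ by Lemma 2.1. This gives bounded null controls converging to $\bar u_0$, so $j_0(M)\to j_0(\infty)$ as $M\to\infty$. Since $j_D(M)\ge j_D(\infty)>j_0(\infty)$, the result follows. $\square$

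## 3. Fully discrete approximation of the problem $(P_0)$

We use shape-regular triangulations of polytopes $\Omega_h\subset\Omega$ whose boundary vertices lie on $\partial\Omega$. All element diameters are comparable to $h$. The space $V_h$ consists of the continuous piecewise linear functions vanishing outside $\Omega_h$. Let $I_h$ be nodal interpolation and $R_h$ the Ritz projection.

We use the elementwise inverse inequalities and the standard estimate [19]

$$\|z-P_hz\|+h\|\nabla(z-P_hz)\|\le Ch^l\|z\|_{H^l},\qquad z\in H^l(\Omega)\cap H_0^1(\Omega),\quad l=1,2,\tag{3.1}$$

which also holds for $R_h$. Constants $c,C>0$ never depend on $h,\tau,\varepsilon$, and $h,\tau$ are taken small.

Define $A_h:V_h\to V_h$ by $(A_hv,w)=a(v,w)$, so that $\|A_h\|\le Ch^{-2}$. Put $W=I+\tau A_h$. Equation (1.2) reads $WY^i=Y^{i-1}+\tau P_hU^i$. Consequently

$$(Y^{i+n},W^nv)=(Y^i,v)+\tau\sum_{j=0}^{n-1}(U^{i+j+1},W^jv)_\omega,\qquad v\in V_h.\tag{3.2}$$

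Without control, $\|Y^i\|$ is nonincreasing. We identify $(U^i)$ with the function equal to $U^i$ on $(t_{i-1},t_i]$.

Projecting $U^i$ onto $V_h|_\omega$ does not change the state or increase the norm. Thus $(P^\varepsilon_{h\tau})$ is a finite dimensional problem, discretized variationally in the sense of [10]. It has a unique solution whenever it has an admissible control.

**Lemma 3.1.** *If $U\rightharpoonup u$ in $L^2(0,T;L^2(\omega))$ as $h,\tau\to0$, then $\max_i\|Y^i-y(t_i)\|\to0$.*

*Proof.* By contractivity and density we may take $y_0\in H_0^1(\Omega)$. Testing (1.2) with $Y^i-Y^{i-1}$ bounds the piecewise linear interpolants of $(Y^i)$ in $L^\infty(0,T;H_0^1)\cap H^1(0,T;L^2)$. They are therefore relatively compact in $C([0,T];L^2)$. By (3.1), every limit solves (1.1). $\square$

Let $\mathcal Z=\{z\in\mathcal H:z=0\text{ in }G\}$, and let $\mathcal Z_0$ consist of its elements supported at positive distance from $G$. Since the interface is compact and Lipschitz, $\mathcal Z_0$ is dense in $\mathcal Z$.

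**Lemma 3.2.** *For $z\in\mathcal Z_0$ there are $z_h\in V_h$ and $f_h\in L^2(\Omega)$, both vanishing in $G$, such that $A_hz_h=P_hf_h$, and $z_h\to z$, $f_h\to Az$ in $L^2(\Omega)$.*

*Proof.* Choose a smooth $\zeta$ equal to one near $\operatorname{supp}z$ and to zero near $\bar G$. Put $w=R_hz$ and $z_h=I_h(\zeta w)$. Off the support of $z$, the $L^2$-norm of $w$ is $O(h^2)$. Hence $z_h\to z$.

Let $\Sigma\subset\omega$ be the union of the elements on which $\zeta$ is not constant. Consider

$$\ell(v)=a(I_h(\zeta w),v)-a(w,I_h(\zeta v)),\qquad v\in V_h.$$

The contribution of an element is unchanged when a constant is subtracted from $\zeta$. The inverse inequality therefore gives

$$|\ell(v)|\le Ch^{-1}\|w\|_{L^2(\Sigma)}\|v\|_{L^2(\Sigma)}\le Ch\|v\|_{L^2(\Sigma)}.$$

So $\ell(v)=(g_h,v)$ for some $g_h$ supported in $\Sigma$ with $\|g_h\|\le Ch$. Also $a(w,I_h(\zeta v))=(Az,I_h(\zeta v))=(Az,v)$. Take $f_h=Az+g_h$. $\square$

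The next lemma expresses the familiar exponential locality of $P_h$; compare [5].

**Lemma 3.3.** *There are $\gamma,C_A>0$ such that, for every $1$-Lipschitz $\psi$ and $\theta=e^{\gamma\psi/h}$,*

$$\|\theta P_hf\|\le4\|\theta f\|,\qquad\|\theta A_hv\|\le C_Ah^{-2}\|\theta v\|\qquad(f\in L^2(\Omega),\ v\in V_h).$$

*Proof.* For $g\in V_h$ put $g^*=I_h(\theta^2g)$. On each element $\theta$ varies by a factor $1+O(\gamma)$, so $\|\theta^{-1}(\theta^2g-g^*)\|\le C\gamma\|\theta g\|$. For small $\gamma$ this gives $(g,g^*)\ge\frac12\|\theta g\|^2$ and $\|\theta^{-1}g^*\|\le2\|\theta g\|$.

For $g=P_hf$, use $(g,g^*)=(f,g^*)$. For $g=A_hv$, use $(g,g^*)=a(v,g^*)\le Ch^{-2}\|\theta v\|\|\theta^{-1}g^*\|$. $\square$

The following is a version, for our domains, of [15, (1.13)].

**Lemma 3.4.** *Let $\varphi\in C^2(\bar\Omega)$, $s\ge1$, $\theta=e^{s\varphi}$ and $\Lambda\ge1+\|\nabla\varphi\|_\infty^2$. Put $L=A+\Lambda s^2$ and $b(z,w)=a(z,w)+\Lambda s^2(z,w)$. Suppose that $z\in\mathcal H$ and $z_h\in V_h$ satisfy $b(z-z_h,v)=0$ for all $v\in V_h$. If $hs\le c$, then*

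$$\|\theta(z-z_h)\|\le Ch^2\|\theta Lz\|.$$

*The constants depend on $\varphi$ only through a bound for its $C^2$-norm, and not on $s$.*

*Proof.* Put $N_j(w)=\|\theta^j\nabla w\|+s\|\theta^jw\|$. Then $N_j(\theta^lw)$ is comparable to $N_{j+l}(w)$, and $|b(z,w)|\le CN_1(z)N_{-1}(w)$. For $j=\pm1$ and $w\in H_0^1(\Omega)$,

$$b(w,\theta^{2j}w)=\|\nabla(\theta^jw)\|^2+s^2\int_\Omega(\Lambda-|\nabla\varphi|^2)\theta^{2j}w^2\ge cN_j(w)^2.\tag{3.3}$$

Together with elliptic regularity for $\theta^jz$, this gives

$$sN_j(z)+\|\theta^jz\|_{H^2}\le C\|\theta^jLz\|.$$

Since $v\in V_h$ is linear on each element, interpolation gives

$$N_j\big(\theta^lv-I_h(\theta^lv)\big)\le Chs\,N_{j+l}(v),\qquad|j|,|l|\le2.\tag{3.4}$$

Take $w=I_h(\theta^{-j}P_h(\theta^jz))$. The last two estimates and (3.1) yield

$$N_j(z-w)\le Ch\|\theta^jLz\|,\qquad j=\pm1.\tag{3.5}$$

Let $w$ be this approximation for $j=1$, and put $v=w-z_h$ and $v^*=I_h(\theta^2v)$. For small $hs$, (3.3) and (3.4) give

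$$cN_1(v)^2\le b(v,v^*)=b(w-z,v^*)\le CN_1(z-w)N_1(v).$$

Thus $e=z-z_h$ satisfies $N_1(e)\le Ch\|\theta Lz\|$.

Finally, solve $Lz^*=\theta^2e$, and approximate $z^*$ by $w^*\in V_h$ using (3.5) with $j=-1$. Then

$$\|\theta e\|^2=b(e,z^*-w^*)\le ChN_1(e)\|\theta e\|.\qquad\square$$

## 4. Controls of bounded cost for the discrete equation

By [8, Lemma 1.1], there is a smooth $\psi_0$ on $\bar\Omega$, positive in $\Omega$ and zero on $\partial\Omega$, whose critical points lie in a compact subset of $\omega$. Choose $R>1$ with $(R-1)^2\ge2+\max\psi_0$. Put

$$I=(-R,R),\qquad\varphi(t,x)=\exp\big(\lambda_0(\psi_0(x)-t^2)\big).$$

The function $\psi_0-t^2$ has no critical points outside $I\times\omega$, and its outer normal derivative is negative on $I\times\partial\Omega$. The interior and Dirichlet boundary Carleman estimates of [12], patched as in [13, Chapter 3], take the following form.

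**Lemma 4.1.** *For a sufficiently large fixed $\lambda_0$ there are $C,s_0$ such that*

$$s^{3/2}\|e^{s\varphi}w\|_{L^2(I\times\Omega)}\le C\|e^{s\varphi}(\partial_t^2+\Delta)w\|_{L^2(I\times\Omega)}+Cs^{3/2}\|e^{s\varphi}w\|_{L^2(I\times\omega)}$$

*for all $s\ge s_0$ and all $w\in H^2(I\times\Omega)$ vanishing on $I\times\partial\Omega$ and near $t=\pm R$.*

Let $E_\mu$ be the span of the eigenfunctions of $A_h$ with eigenvalues at most $\mu^2$.

**Proposition 4.1.** *There are $c_0,C_1>0$ such that, for $1\le\mu\le c_0h^{-4/5}$ and some integer $n\le C_1\mu$,*

$$\|v\|\le e^{C_1\mu}\max_{0\le j\le n}\|(\mu^{-2}A_h)^jv\|_\omega\qquad\forall v\in E_\mu.\tag{4.1}$$

*Proof.* Let $s=C'\mu$, where $C'\ge\max\{2,s_0\}$ will be fixed below. Put $\theta=e^{s\varphi}$, and choose $\Lambda$ as in Lemma 3.4, uniformly in $t$. For $j\ge0$ define

$$F_j(t)=\cosh\big(t\sqrt{A_h}\big)(s^{-2}A_h)^jv,\qquad w_j=(A+\Lambda s^2)^{-1}(A_h+\Lambda s^2)F_j,\qquad e_j=w_j-F_j.$$

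Then $F_j''=A_hF_j=s^2F_{j+1}$ and $w_j''=s^2w_{j+1}$. It follows that

$$(\partial_t^2+\Delta)w_j=s^2(e_{j+1}+\Lambda e_j).\tag{4.2}$$

Uniformly in $j$ and $t\in I$,

$$\|F_j\|+\|w_j\|+s^{-1}\|w_j'\|\le Ce^{R\mu}\|v\|.$$

We have $\varphi\ge\varphi_1:=e^{-\lambda_0}$ for $|t|\le1$, and $\varphi\le\varphi_2:=e^{-2\lambda_0}$ for $|t|\ge R-1$. Set

$$X=\sup_j\|\theta F_j\|_{L^2(I\times\Omega)},\qquad X_\omega=\sup_j\|\theta F_j\|_{L^2(I\times\omega)},\qquad X_0=e^{s\varphi_2+R\mu}\|v\|.$$

For each $t$, $F_j(t)$ is the Galerkin approximation of $w_j(t)$ for the form $b$. Lemma 3.4 gives $\|\theta e_j\|_{L^2(I\times\Omega)}\le Ch^2s^2X$.

Apply Lemma 4.1 to $\zeta(t)w_j$, where $\zeta\in C_c^\infty(I)$ equals one for $|t|\le R-1$. Use (4.2) and take the supremum over $j$. We obtain

$$X\le C\big(h^2s^{5/2}X+X_\omega+X_0\big),$$

with $C$ independent of $C'$. If $s\le ch^{-4/5}$, the first term on the right is absorbed. Also $X\ge e^{s\varphi_1}\|v\|$, so a large fixed $C'$ absorbs $X_0$. This determines $c_0$ and gives $\|v\|\le CX_\omega$.

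Expanding the hyperbolic cosine in its power series, we find

$$\|v\|\le e^{C\mu}\sup_{j\ge0}\|(s^{-2}A_h)^jv\|_\omega.$$

The $j$th norm is at most $4^{-j}\|v\|$. The indices with $e^{C\mu}4^{-j}\le\frac12$ may therefore be omitted, which proves (4.1). $\square$

From now on we allow an arbitrary initial state $Y^0\in V_h$. "Within time $t$" means in at most $t/\tau$ steps.

**Lemma 4.2.** *Suppose that (4.1) holds for some $\mu\ge1$ and $n\le C_1\mu$. There is $C_2$, depending only on $C_1$, such that every $Y^0\in V_h$ can be steered into $E_\mu^\perp$ within time $(n+1)\tau+C_2/\mu$, with $\max_i\|U^i\|\le e^{C_2\mu}\|Y^0\|$.*

*Proof.* It suffices to find $n'$ with $n'\tau\le(n+1)\tau+C_2/\mu$ and

$$\|v\|\le e^{C_2\mu}\,\tau\sum_{i<n'}\|W^iv\|_\omega\qquad\forall v\in E_\mu.\tag{4.3}$$

Indeed, the Hahn–Banach theorem then gives controls with the stated bound that make the right side of (3.2) vanish on $E_\mu$.

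Suppose that $\tau\mu^2\ge1/8$. Since $\mu^{-2}A_h=(\tau\mu^2)^{-1}(W-I)$, we have

$$\|(\mu^{-2}A_h)^jv\|_\omega\le16^j\max_{i\le j}\|W^iv\|_\omega.$$

As $\tau^{-1}\le8\mu^2$, (4.3) follows with $n'=n+1$.

Otherwise, choose an integer $q$ with $1/8\le q\tau\mu^2\le1/4$. On $E_\mu$, the operator $B=W^q-I$ has norm at most $1/3$, and

$$\mu^{-2}A_h=g(B),\qquad g(z)=\frac{(1+z)^{1/q}-1}{\tau\mu^2}.$$

We have $|g|\le16$ for $|z|\le2/3$. So the $l$th Taylor coefficient of $g^j$ is at most $16^j(3/2)^l$ in modulus. Truncating $g(B)^jv$ at degree $l_0$ makes an error of at most $16^n2^{-l_0}\|v\|$. For $l_0=\lceil C\mu\rceil$ with $C$ large, this error is absorbed in (4.1). Hence

$$\|v\|\le e^{C\mu}\sum_{l\le l_0}\|W^{ql}v\|_\omega.$$

Apply this to $W^iv$ for $0\le i<q$, use $\|v\|\le\|W^iv\|$, and average over $i$. This gives (4.3) with $n'=q(l_0+1)$, and $n'\tau\le C/\mu$. $\square$

**Proposition 4.2.** *For every $\eta>0$ there are $c_\eta,C_\eta>0$ with the following property for small $h,\tau$. For any integer $n\ge0$, every $Y^0\in V_h$ can be steered within time $\eta+n\tau$, with $\max_i\|U^i\|\le C_\eta\|Y^0\|$, to a state of norm at most*

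$$\big(1+c_\eta\tau\min\{\tau^{-2},h^{-8/5}\}\big)^{-n}\|Y^0\|.$$

*Proof.* Let $1\le\mu\le\min\{\tau^{-1},c_0h^{-4/5}\}$. By Proposition 4.1 and Lemma 4.2, we can enter $E_\mu^\perp$ within time $C(\tau\mu+\mu^{-1})$. The control and the resulting state are at most $e^{C_3\mu}$ times the starting norm.

Then take $\lceil4C_3\mu/\log(1+\tau\mu^2)\rceil$ steps without control. Since $1/\log(1+x)\le1+1/x$, the whole stage lasts at most $C_4(\tau\mu+\mu^{-1})$. It ends in $E_\mu^\perp$ and multiplies the norm by at most $e^{-3C_3\mu}$.

Put $\delta=\min\{1,\eta/(4C_4)\}$ and $\mu_*=\min\{\delta/\tau,c_0h^{-4/5}\}$. Perform successive stages with $\mu_j=2^j\mu_0$, where $\mu_0\in[1/\delta,2/\delta)$ is chosen so that the last frequency is $\mu_*$. Their total duration is at most

$$2C_4(\tau\mu_*+\mu_0^{-1})\le\eta.$$

The first control is bounded by $e^{2C_3/\delta}\|Y^0\|$. Each later one is bounded by $e^{C_3\mu_j-3C_3\mu_{j-1}}\|Y^0\|\le\|Y^0\|$. We end in $E_{\mu_*}^\perp$ with norm at most $\|Y^0\|$. Another $n$ free steps give the factor $(1+\tau\mu_*^2)^{-n}$. $\square$

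## 5. Convergence of the solutions of $(P_{h\tau}^\varepsilon)$ to the solution of $(P_D)$

Consider a sequence $(h,\tau,\varepsilon)\to0$. "Eventually" means for all but finitely many terms. We say that the sequence *has dead time* $D\in[0,\infty]$ if both of the following hold.

**(a)** If $D<\infty$, then for every $\eta>0$ there is $C_\eta$ such that, eventually, every $Y^0\in V_h$ can be steered within time $D+\eta$ to a state of norm at most $\varepsilon\|Y^0\|$, with $\max_i\|U^i\|\le C_\eta\|Y^0\|$.

**(b)** Suppose that, along a subsequence, $U\rightharpoonup u$ and the solutions of (1.2) satisfy $\|Y^N\|\le\varepsilon$. Then the solution of (1.1) vanishes in $G$ at every $t\in(0,T)$ with $t>T-D$.

**Theorem 5.1.** *Suppose that the sequence has dead time $D$.*

*(i) If $D<T$ and $(S_D)$ holds, then $(P^\varepsilon_{h\tau})$ eventually has a unique solution $\bar U$. Moreover, $\bar U\to\bar u_D$ strongly in $L^2(0,T;L^2(\omega))$, and the optimal values converge.*

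*(ii) If $D\ge T$ and $y_0\not\equiv0$ in $G$, then no subsequence admits $L^2$-bounded controls with $\|Y^N\|\le\varepsilon$.*

*Proof.* Part (ii) follows from (b), weak compactness and the continuity of $y$ at $t=0$.

For (i), we first show that every admissible control $u$ of $(P_D)$ is a strong limit of admissible discrete controls. By convex combination with the control in $(S_D)$, we may assume that $\operatorname{ess\,sup}\|u(t)\|<M$ when $M<\infty$.

Fix $\delta>0$. We shall choose $\eta\le\delta$ and construct, eventually, controls with

$$\|Y^N\|\le\varepsilon,\qquad\max_i\|U^i-u^\eta(t_i)\|\le\delta,\tag{5.1}$$

where $u^\eta$ is given by (2.1). By (2.2) these controls are admissible for small $\delta$. A diagonal argument then gives the required sequence.

*Step 1: the initial error.* Let $C_*$ be the constant in (a) for the time $D+(T-D)/2$. Choose $\eta<\min\{\delta,T-D\}$ so small that

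$$\|y_0-y^\eta(0)\|\le\min\{1/2,\ \delta/(3C_*)\}.$$

By (a), a control bounded by $\delta/3$ brings $P_h(y_0-y^\eta(0))$ into the ball of radius $\varepsilon/2$ at time $T$. By linearity, it remains to treat the initial state $P_hy^\eta(0)$.

*Step 2: a trajectory supported in $\omega$.* Put $t_*=T-D-\eta$ and $i_*=\lceil t_*/\tau\rceil$. By (2.2), $y^\eta\in C^1([t_*,T];\mathcal Z)$. Given $\delta'>0$, project $y^\eta$ onto a sufficiently large finite dimensional subspace of $\mathcal Z_0$. We obtain

$$z(t)=\sum_l\alpha_l(t)z_l,\qquad z_l\in\mathcal Z_0,\qquad\alpha_l(T)=0,\qquad\|z-y^\eta\|_{C^1([t_*,T];\mathcal H)}\le\delta'.$$

Take $z_{l,h}$ and $f_{l,h}$ from Lemma 3.2, and define

$$Z^i=\sum_l\alpha_l(t_i)z_{l,h}\quad(i\ge i_*),\qquad V^i=\frac{Z^i-Z^{i-1}}\tau+\sum_l\alpha_l(t_i)f_{l,h}\quad(i>i_*).$$

The functions $V^i$ vanish in $G$. The sequence $(Z^i)$ solves the discrete equation with control $(V^i)$, and $Z^N=0$. Furthermore,

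$$\limsup\max_{i>i_*}\|V^i-u^\eta(t_i)\|\le C\delta'.$$

*Step 3: joining the two parts.* For $i\le i_*$, apply $V^i=u^\eta(t_i)$ to the initial state $P_hy^\eta(0)$. By Lemma 3.1, the state at step $i_*$ tends to $y^\eta(t_*)$. Its difference $e$ from $Z^{i_*}$ thus satisfies $\limsup\|e\|\le C\delta'$.

Eventually $(N-i_*)\tau\ge D+\eta/2$. By (a), a control bounded by $C_{\eta/2}\|e\|$ steers $e$ to a state of norm at most $\varepsilon\|e\|$ at step $N$. Add this control, $V$, and the control of Step 1. Since $\delta'$ can be chosen after $\eta$, we obtain (5.1).

*Step 4: passage to the limit.* Apply the construction to $\bar u_D$. It shows that $\bar U$ eventually exists and, by Lemma 3.1, that the upper limit of the discrete values is at most $J(\bar u_D)$. In particular, $\bar U$ is bounded.

By Lemma 3.1 and (b), every weak limit $u$ of $\bar U$ is admissible for $(P_D)$. Lower semicontinuity gives $J(u)\le J(\bar u_D)$. Hence $u=\bar u_D$ and the values converge. The states converge by Lemma 3.1, so the norms of the controls converge as well. The convergence is therefore strong. $\square$

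Together with Proposition 2.1, this gives the following.

**Corollary 5.1.** *Let $M=\infty$ and $y_0\not\equiv0$ in $G$, and suppose that the sequence has dead time $D$. The discrete optimal controls eventually exist and converge to $\bar u_0$ if and only if $D=0$. If $0<D<T$, they converge strongly to a null control of strictly larger cost. This last statement also holds for all sufficiently large finite $M$.*

**Remark 5.1.** Property (b) does not use optimality. Under the assumptions of the corollary, if $D>0$, no sequence of admissible discrete controls converges even weakly to $\bar u_0$. The obstruction therefore also applies to the piecewise constant controls of [21].

## 6. The dead time produced by the terminal tolerance

**Theorem 6.1.** *Let $(h,\tau,\varepsilon)\to0$ with $\varepsilon>0$, and suppose that*

$$|\log\varepsilon|=O(h^{-4/5}),\qquad\frac{\tau|\log\varepsilon|}{|\log\tau|}\to D\in[0,\infty].\tag{6.1}$$

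*Then the sequence has dead time $D$, so that Theorem 5.1 and Corollary 5.1 apply.*

*Proof of (a).* Use Proposition 4.2 with $\eta/3$ in place of $\eta$, and with $n=\lceil(D+\eta/3)/\tau\rceil$. We must check that eventually

$$n\log\big(1+c\tau\min\{\tau^{-2},h^{-8/5}\}\big)\ge|\log\varepsilon|.$$

If $\tau\ge h^{4/5}$, the left side is at least $(D+\eta/3)\tau^{-1}(|\log\tau|-C)$. The second condition in (6.1) then suffices.

If $\tau<h^{4/5}$, we use that $\tau\mapsto\tau^{-1}\log(1+\alpha\tau)$ is decreasing for $\alpha>0$. The left side is then at least

$$\tfrac\eta3\,h^{-4/5}\log(1+ch^{-4/5}),$$

and the first condition in (6.1) suffices.

*Proof of (b).* We may assume that $D>0$. Then (6.1) implies $N=O(h^{-4/5})$. Fix $t\in(0,T)$ with $T-t<D$, and put $i=\lceil t/\tau\rceil$ and $n=N-i$. By (3.2), for every $v\in V_h$,

$$|(Y^i,v)|\le\varepsilon\|W^nv\|+C\max_{j<n}\|W^jv\|_\omega.\tag{6.2}$$

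Let $\xi\in C_c^\infty(G)$ and $\delta=\operatorname{dist}(\operatorname{supp}\xi,\omega)$. Following the idea of finite propagation in [4], we use a function of small exponential type in $\sqrt\lambda$. For $r>0$ put

$$f(\lambda)=\left(\frac{\sin(r\sqrt\lambda/2n)}{r\sqrt\lambda/2n}\right)^{2n},\qquad v=f(A_h)P_h\xi.$$

For $\lambda\ge0$ we have $0\le1-f(\lambda)\le r\sqrt{\lambda/n}$. Since $\|\nabla P_h\xi\|$ is bounded and $n\to\infty$, it follows that $v\to\xi$ in $L^2(\Omega)$.

Next, for $\lambda\ge0$,

$$(1+\tau\lambda)^nf(\lambda)\le(1+4\tau n^2/r^2)^n\le(C/\tau)^n.$$

Therefore

$$\varepsilon\|W^nv\|\le\|\xi\|\exp\big(-|\log\varepsilon|+n|\log\tau|+Cn\big)\to0,$$

because $n\tau\to T-t<D$.

It remains to estimate the observations. For $j<n$, the function $F(\lambda)=(1+\tau\lambda)^jf(\lambda)$ is entire. On the circle $|\lambda|=2C_Ah^{-2}$ it is bounded by

$$(Ch^{-2})^n\exp\big(r\sqrt{2C_A}/h\big).$$

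Use Lemma 3.3 with $\psi=\operatorname{dist}(\cdot,\operatorname{supp}\xi)$, together with Cauchy's bounds for the Taylor coefficients of $F$. Since $\theta=1$ on $\operatorname{supp}\xi$ and $\theta\ge e^{\gamma\delta/h}$ on $\omega$, we get

$$\|W^jv\|_\omega\le8\|\xi\|\,(Ch^{-2})^n\exp\big((r\sqrt{2C_A}-\gamma\delta)/h\big).$$

Fix $r$ with $r\sqrt{2C_A}<\gamma\delta$. The right side tends to zero, since $n|\log h|=o(h^{-1})$.

By (6.2) and Lemma 3.1, $(y(t),\xi)=0$. As $\xi$ is arbitrary, $y(t)=0$ in $G$. $\square$

**Remark 6.1.** Every value $D\in(0,T)$ occurs; take $h=\tau^2$ and $\varepsilon=\tau^{D/\tau}$. By passing to subsequences, we also see that the limit in (6.1) need not be assumed to exist. If $|\log\varepsilon|=O(h^{-4/5})$, $M=\infty$ and $y_0\not\equiv0$ in $G$, then convergence to $\bar u_0$ holds if and only if

$$\tau|\log\varepsilon|=o(|\log\tau|).$$

**Remark 6.2.** Under (6.1), the conclusion of Theorem 5.1(i) also holds when the terminal constraint is replaced by the penalty $\|Y^N\|^2/(2\varepsilon^2)$, as in the penalized method of [1]. For the upper bound, use Steps 1–3 with tolerance $\varepsilon/|\log\varepsilon|$. For the lower bound, note that bounded cost implies $\|Y^N\|\le C\varepsilon$. Both tolerances satisfy (6.1) with the same $D$.

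## 7. An application to the exact terminal constraint

We now take $\varepsilon=0$. Exact controllability of a discrete heat equation can fail in several dimensions [23], and we make an additional assumption.

**(U)** *The set $G$ is convex and $\bar G\subset\Omega$. In a fixed neighborhood $O$ of $\bar G$, the mesh is the standard (Kuhn) triangulation of $h\mathbb Z^d$, in which each cube is divided into $d!$ simplices according to the order of the local coordinates.*

The basis function at a node $x\in O$ has support $x+h\mathcal B$, where

$$\mathcal B=\{x:|x_i|\le1,\ |x_i-x_j|\le1\text{ for all }i,j\}.$$

Define

$$\varrho=\sup\{r:x+r\mathcal B\subset G\text{ for some }x\}.\tag{7.1}$$

We identify a finitely supported function $w$ on $h\mathbb Z^d$ with the Laurent polynomial $\sum_\alpha w(h\alpha)z^\alpha$. At nodes in $O$, the stiffness and mass matrices act as multiplication by $h^{d-2}k$ and $h^dm$. Here

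$$k=\sum_{i=1}^d(2-z_i-z_i^{-1}),$$

and $m$ has symmetric nonnegative coefficients with sum one. The Newton polytope of $m$, that is, the convex hull of its exponents, is $\mathcal B$. Thus $w=h^2A_hv$ implies

$$mw=kv\quad\text{at the nodes in }O.\tag{7.2}$$

The polynomials $m$ and $k$ are coprime. Indeed, $k$ vanishes at $(1,\dots,1)$ and $m$ does not. For $d=1$ this is the only zero of $k$. For $d\ge2$, $k$ is irreducible. To see this, write $-z_1k=z_1^2-c(z')z_1+1$. A factorization would give $c=u+u^{-1}$ for a multiple $u$ of a monomial, whereas $c$ has at least three terms.

Write $|f|_1$ for the sum of the moduli of the coefficients of $f$. We use Mahler's inequality [16]: for polynomials $f,g$,

$$|f|_1|g|_1\le2^{\delta_1+\dots+\delta_d}|fg|_1,\tag{7.3}$$

where $\delta_i$ is the degree of $fg$ in $z_i$. It applies to Laurent polynomials after multiplication by monomials.

**Lemma 7.1.** *Let $K\subset\mathbb R^d$ be a compact convex set containing no translate of $\mathcal B$. There is $C$ such that, for all $n\ge1$ and all Laurent polynomials $f,g$ with exponents in $nK$,*

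$$|f|_1\le C^n\,|k^nf-m^ng|_1.$$

*Proof.* Put $e=k^nf-m^ng$.

*Step 1: choice of directions.* Consider the primitive vectors $\nu\in\mathbb Z^d$ for which $\nu\cdot x$ has a unique maximum point on $\mathcal B$. Their directions are dense in the unit sphere. Put

$$H_\nu=\Big\{x:\nu\cdot x\le\max_{x'\in K}\nu\cdot x'-\max_{x'\in\mathcal B}\nu\cdot x'\Big\}.$$

A point $x$ in all these half-spaces would satisfy $x+\mathcal B\subset K$, so their intersection is empty. Finitely many of them have bounded intersection. By compactness, there are $\nu_1,\dots,\nu_{l_0}$ with $\bigcap_lH_{\nu_l}=\emptyset$.

*Step 2: division in one direction.* Fix $\nu=\nu_l$. We claim that

$$f=m^nq_l+r_l,\qquad|r_l|_1\le C^n|e|_1,\tag{7.4}$$

where all exponents are $O(n)$ and those of $q_l$ lie in $nH_\nu$.

After a unimodular change of exponents, we may take $\nu=(1,0,\dots,0)$. Write $z=(t,z')$, and let $\mathcal R$ be the ring of Laurent polynomials in $z'$. By the choice of $\nu$, the leading coefficient of $m$ in $t$ is a unit of $\mathcal R$. Hence $m=u\,p$, where $u$ is a nonzero multiple of a monomial and $p\in\mathcal R[t]$ is monic, of degree $\beta$ say.

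For $F\in\mathcal R[t]$, write $F=p^nQ+\operatorname{rem}F$ for division with remainder. If the exponents of $F$ are $O(n)$, then so are those of $Q$ and $\operatorname{rem}F$, and

$$|\operatorname{rem}F|_1\le C^n|F|_1.\tag{7.5}$$

Indeed, $Q$ is the polynomial part of $Fp^{-n}$, expanded in powers of $t^{-1}$. The coefficient of $t^{-j}$ in $(t^{-\beta}p)^{-n}$ has exponents $O(j)$, which proves the assertion on exponents.

For (7.5), use the submultiplicative norm $\sum|F_\alpha|\Lambda^{\alpha_1}$. Choose $\Lambda\ge1$ so large that $t^{-\beta}p-1$ has norm at most $1/2$. The product of the norms of $p^n$ and $p^{-n}$ is then at most $3^n$. Since $\operatorname{rem}F=p^n(Fp^{-n}-Q)$, we get

$$|\operatorname{rem}F|_1\le3^n\Lambda^{\deg_tF}|F|_1.$$

By coprimality and Gauss's lemma, there are Laurent polynomials $a_0,b_0$ and a nonzero $S\in\mathcal R$ with $S=a_0m+b_0k$. Raising this identity to the power $2n$ gives

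$$S^{2n}=a_nm^n+b_nk^n,$$

where $a_n,b_n$ have exponents $O(n)$ and norms at most $C^n$. Therefore

$$S^{2n}f=m^n(a_nf+b_ng)+b_ne.$$

Multiply by $t^{jn}$, with a fixed $j$ so large that $t^{jn}f$, $t^{jn}b_ne$ and $t^{jn}u^n(a_nf+b_ng)$ lie in $\mathcal R[t]$. Taking remainders is $\mathcal R$-linear, so

$$S^{2n}\operatorname{rem}(t^{jn}f)=\operatorname{rem}(t^{jn}b_ne).$$

We have $|S^{2n}|_1\ge c^n$, by evaluating at a point of the unit torus where $S\ne0$. Hence (7.3) and (7.5) give $|\operatorname{rem}(t^{jn}f)|_1\le C^n|e|_1$.

Dividing the identity $t^{jn}f=p^nQ+\operatorname{rem}(t^{jn}f)$ by $t^{jn}$ yields (7.4). The highest power of $t$ in $q_l$ is at most $\deg_tf-n\deg_tm$. Thus the exponents of $q_l$ lie in $nH_\nu$.

*Step 3: comparison of the quotients.* We have $m^n(q_1-q_l)=r_l-r_1$ and $|m^n|_1=1$. By (7.3), $|q_1-q_l|_1\le C^n|e|_1$. By Step 1, each exponent is absent from at least one $q_l$. Consequently

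$$|q_1|_1\le\sum_l|q_1-q_l|_1\le C^n|e|_1.$$

Inserting this in (7.4) finishes the proof. $\square$

**Proposition 7.1.** *Assume (U). Let $\rho>\varrho$ and $n=\lceil\rho/h\rceil$. For small $h$,*

$$\|v\|\le e^{C_\rho/h}\max_{0\le j\le n}\|(h^2A_h)^jv\|_\omega\qquad\forall v\in V_h.$$

*Proof.* Denote the maximum by $\delta$, and put $G^h=\bar G+h\mathcal B$. Let $w_j$ equal the nodal values of $(h^2A_h)^jv$ in $G^h$, and zero at all other lattice points.

Basis functions at nodes outside $G^h$ are supported in $\bar\omega$. The discarded nodal values therefore have $\ell^2$-norm at most $Ch^{-d/2}\delta$. By (7.2),

$$\|kw_j-mw_{j+1}\|_{\ell^2}\le Ch^{-d/2}\delta,\qquad j<n.$$

Now use the identity

$$k^nw_0-m^nw_n=\sum_{j<n}k^{n-1-j}m^j(kw_j-mw_{j+1}).$$

Absorbing powers of $h^{-1}$ into $C^n$, we get $|k^nw_0-m^nw_n|_1\le C^n\delta$.

Since $\rho>\varrho$, some compact convex neighborhood $K$ of $\rho^{-1}\bar G$ contains no translate of $\mathcal B$. For small $h$ we have $h^{-1}G^h\subset nK$. Lemma 7.1 gives $|w_0|_1\le C^n\delta$. The result follows from $\|v\|\le\|v\|_\omega+C|w_0|_1$. $\square$

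**Theorem 7.1.** *Assume (U). Let $\varepsilon=0$, and let $h,\tau\to0$ with $\tau/h\to\kappa\in[0,\infty]$. Then the sequence has dead time $D=\varrho\kappa$, so that Theorem 5.1 and Corollary 5.1 apply.*

*Proof of (a).* Here $\kappa<\infty$, so $\tau\le Ch$. Choose $\rho>\varrho$ with $\rho\kappa<D+\eta/4$. Take $\mu=C/h$ so large that $E_\mu=V_h$. By Proposition 7.1 and Lemma 4.2, every state can be steered exactly to zero within time

$$(\lceil\rho/h\rceil+1)\tau+Ch\le D+\eta/2.$$

The control is at most $e^{C/h}$ times the norm of that state.

Before doing this, apply Proposition 4.2 with $\eta/8$ in place of $\eta$, and with $n=\lceil\eta/(8\tau)\rceil$. This takes time at most $\eta/2$ and has bounded cost. By the monotonicity used in Section 6,

$$n\log(1+c\tau h^{-8/5})\ge ch^{-1}\log(1+ch^{-3/5})\ge c\,h^{-1}|\log h|.$$

The resulting factor $e^{-c|\log h|/h}$ outweighs $e^{C/h}$. The total control is thus bounded by $C_\eta\|Y^0\|$.

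*Proof of (b).* We may assume that $\kappa>0$. Fix $t\in(0,T)$ with $T-t<\varrho\kappa$, and put $i=\lceil t/\tau\rceil$ and $n=N-i$. Then $nh\to(T-t)/\kappa<\varrho$. Hence there is a fixed ball $B_0$ such that eventually

$$B_0+(n+1)h\mathcal B\subset G.$$

Let $\xi\in C_c^\infty(B_0)$, sampled on the lattice. For $0\le j\le n$, let $v_j\in V_h$ have nodal values $h^{-2j}k^jm^{n-j}\xi$. These functions are supported in $G$.

For $j<n$ we have $kv_j=h^2mv_{j+1}$. Testing with each basis function shows that $A_hv_j=v_{j+1}$. Therefore $W^jv_0=0$ in $\omega$ for $j\le n$. Since $Y^N=0$, (3.2) gives $(Y^i,v_0)=0$.

The coefficients of $m$ form a symmetric probability distribution, so

$$\|m^n\xi-\xi\|_\infty\le Cnh^2\to0.$$

Thus $v_0\to\xi$ in $L^2(\Omega)$. By Lemma 3.1, $y(t)=0$ in $B_0$. Finally, $y$ solves the homogeneous heat equation in $G$, so $y(t)$ is real analytic there. As $G$ is connected, $y(t)=0$ in $G$. $\square$

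**Remark 7.1.** Assume (U), and let $\varepsilon=0$, $M=\infty$ and $y_0\not\equiv0$ in $G$. Passing to subsequences shows that the discrete optimal controls converge to the optimal null control if and only if $\tau=o(h)$.

The necessity needs much less than (U). Let $\omega$ be any control region allowed in Section 1. Suppose that the mesh is of Kuhn type on one fixed ball in a component of $G$ on which $y_0\not\equiv0$. If $\tau/h$ stays bounded away from zero along a subsequence, the proof of (b) shows that every limit state vanishes on that component near $t=T$. By the analyticity in time proved in Proposition 2.1, the optimal state of $(P_0)$ does not. Hence $\tau=o(h)$ is again necessary.
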